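# A short proof of the oracle inequality for multivariate warped kernel estimation, in corrected form

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the oracle inequality of Chagny, Laloë and Servien (2019) for warped kernel regression with known design distribution. We keep their assumptions on the copula density, the noise and the bandwidth collection, and give an explicit threshold for the penalty constant. Talagrand's inequality is replaced by a scalar martingale computation. The published statement is false if read literally, and we prove it with three provisos that its proof uses tacitly. The regression function is bounded on the estimation set, only observations from that set are used, and a boundary term must either vanish or be added to the bound. Counterexamples show that none of these can simply be dropped.

**MSC subject classifications:** Primary 62G05; secondary 62G08, 60E15.

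**Contents**

1. Introduction
2. Warped estimation with known design distribution
3. Oracle inequality
4. Concluding remarks
5. Proofs

## 1. Introduction

Consider $n$ independent copies $(\mathbf X_i,Y_i)$ of a pair $(\mathbf X,Y)\in\mathbb R^d\times\mathbb R$ that follows the model
$$Y=r(\mathbf X)+\varepsilon,\tag{1}$$
where the noise $\varepsilon$ is centered and independent of $\mathbf X$, and $0<\mathbb E[Y^2]<\infty$. Chagny, Laloë and Servien (2019), hereafter CLS, estimate $r$ on a possibly unbounded set $A$. They warp the design by its marginal distribution functions, smooth with a kernel, and select the bandwidth by the method of Goldenshluger and Lepski (2011). Their main result, Theorem 3.1, concerns a known design distribution. It bounds the risk by a multiple of the best bias-variance trade-off in the collection, plus a remainder of order $1/n$.

The proofs of such results that we know rest on a substantial concentration theorem. Following Chagny (2015), CLS write the stochastic error as a supremum, split it into three empirical processes, and apply Talagrand's inequality to two of them. For densities, Lacour and Massart (2016) use the version of that inequality due to Klein and Rio (2005). For a related selection rule in regression, Halconruy and Marie (2020) use an exponential inequality for degenerate $U$-statistics.

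The proof below imports no concentration theorem and involves no empirical process. It comes from two observations. First, the squared norm of a partial sum of independent centered vectors, plus the variance still to come, is a martingale. Its square root can be controlled with $e^x\le1+x+x^2$ for $x\le 1$, and this yields the one probabilistic estimate we need. Second, the analysis of the selection rule reduces to two linear identities, which need no symmetry of the auxiliary estimators.

Inequalities of the type we prove are known. Einmahl and Li (2008) derive one in Banach spaces from the Klein-Rio inequality. Janz (2026) obtains a Bernstein bound involving the trace and the operator norm of the covariance from a log-determinant supermartingale. Our method is closest to Pinelis (1994), who follows a smooth function of the norm along a martingale, and to Rakhlin and Sridharan (2015), who dominate the norm pathwise by a scalar martingale. Their norm bounds are expressed through the norms of the increments, whereas bandwidth selection needs the much smaller variance in a single direction. The exponential iteration is the classical one (Freedman, 1975). Truncation, the use of Young's inequality, and the general plan of bounding the bias proxy are standard and appear in CLS.

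We do not prove the statement of CLS as printed, because it is false. We prove the printed inequality under three conditions on which the original proof relies without stating them: $r$ is bounded on $A$, the estimator uses only the observations in $A$, and a certain boundary term vanishes. We also treat the case where that term does not vanish.

Section 2 sets up the estimator. Section 3 states the results and compares them with the published theorem. Section 4 contains remarks and Section 5 the proofs. The proof of the oracle inequality consists of Sections 5.1–5.3.

## 2. Warped estimation with known design distribution

### 2.1. Collection of estimators

Let $\widetilde F(\mathbf x)=(F_1(x_1),\dots,F_d(x_d))$, where the $F_l$ are the marginal distribution functions of $\mathbf X$. As in CLS, $\widetilde F$ is assumed invertible, and $U_i=\widetilde F(\mathbf X_i)$ has a density $c$ on $[0,1]^d$, the copula density. Put
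$$D=\widetilde F(A),\qquad g=r\circ\widetilde F^{-1},\qquad f=cg\mathbf 1_D,\qquad s^2=\mathbb E[Y^2].$$

We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb R^d)$. Let $K\in L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$ be a kernel, and set $k=\|K\|_1$. For $h\in(0,\infty)^d$, put $|h|=h_1\cdots h_d$ and $K_h(u)=|h|^{-1}K(u_1/h_1,\dots,u_d/h_d)$. The estimators are
$$\widehat f_h=\frac1n\sum_{i=1}^nY_i\mathbf 1_D(U_i)K_h(\cdot-U_i),\qquad \widehat r_h=\frac{\widehat f_h}{c}\circ\widetilde F\quad\text{on }A.\tag{2}$$
Conditioning on $U_i$ gives $\mathbb E[\widehat f_h]=K_h\star f$. The loss is measured in the $L^2(A)$ norm weighted by the design density $f_{\mathbf X}$. Since $U_i$ has density $c$,
$$\|\widehat r_h-r\|_{f_{\mathbf X}}=N(\widehat f_h-f),\qquad\text{where }N(\varphi)^2=\int_D\frac{\varphi^2}{c}.\tag{3}$$

### 2.2. Estimator selection

Let $G$ be either $D$ or $\mathbb R^d$, and define
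$$T_h\varphi=\mathbf 1_G\,\big(K_h\star(\varphi\mathbf 1_G)\big).$$
Given a finite collection $\mathcal H_n$ of bandwidths and a lower bound $m_c>0$ for $c$ on $D$, set
$$V(h)=\frac{\kappa_0s^2}{m_c\,n|h|},\qquad B(h)=\max_{h'\in\mathcal H_n}\Big\{N\big(T_h\widehat f_{h'}-\widehat f_{h'}\big)^2-V(h')\Big\}_+ .\tag{4}$$
The selected bandwidth $\widetilde h$ minimizes $B+V$ over $\mathcal H_n$.

The choice $G=D$ is the rule of CLS. The choice $G=\mathbb R^d$ removes the indicator from their convolution, as in Goldenshluger and Lepski (2011). One proof covers both.

## 3. Oracle inequality

### 3.1. Assumptions and stochastic error

The first three assumptions are those of CLS. The fourth is discussed in Section 3.3.

- $(H_c)$ There are constants such that $0<m_c\le c\le M_c$ on $D$.
- $(H_{\mathcal H})$ There are $\alpha_0,\kappa_1>0$ and, for each $\kappa>0$, a constant $C_0(\kappa)$, such that for all $n$
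$$\sum_{h\in\mathcal H_n}\frac1{|h|}\le\kappa_1n^{\alpha_0},\qquad\sum_{h\in\mathcal H_n}e^{-\kappa/|h|}\le C_0(\kappa).$$
- $(H_\varepsilon)$ $\mathbb E|\varepsilon|^{2+p}<\infty$ for some $p>2\alpha_0$.
- $(H_r)$ The function $r$ is bounded on $A$.

Denote the stochastic error and the usual bound on its integrated variance by
$$\xi_h=\widehat f_h-K_h\star f,\qquad v_h=\frac{s^2\|K\|_2^2}{n|h|}.$$

**Proposition 3.1.** *Assume $(H_c)$, $(H_{\mathcal H})$, $(H_\varepsilon)$ and $(H_r)$. For every $\rho>1$ there is a constant $C$, independent of $n$, such that*
$$\sum_{h\in\mathcal H_n}\mathbb E\Big[\big(\|\xi_h\|_2-\rho\sqrt{v_h}\big)_+^2\Big]\le\frac Cn .$$

### 3.2. Risk of the selected estimator

Convolutions restricted to $G$ need not commute. We measure the defect by the deterministic boundary term
$$\Gamma(h)=m_c^{-1/2}\max_{h'\in\mathcal H_n}\|T_hT_{h'}f-T_{h'}T_hf\|_{L^2(G)}.$$

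**Theorem 3.1.** *Assume $(H_c)$, $(H_{\mathcal H})$, $(H_\varepsilon)$ and $(H_r)$, and let $\kappa_0>(1+\|K\|_1)^2\|K\|_2^2$. Then, for every $n\ge1$,*
$$\mathbb E\big[\|\widehat r_{\widetilde h}-r\|_{f_{\mathbf X}}^2\big]\le c_1\min_{h\in\mathcal H_n}\left\{\frac{1+\|K\|_1^2}{m_c}\|K_h\star f-f\|_{L^2(G)}^2+\frac{\|K\|_2^2\,\mathbb E[Y^2]}{m_c\,n|h|}+\Gamma(h)^2\right\}+\frac{c_2}n.\tag{5}$$
*The constant $c_1$ depends only on $\kappa_0$ and $K$. The constant $c_2$ depends also on $s$ and on the constants and bounds in the four assumptions.*

If $G=\mathbb R^d$, then $\Gamma=0$. If $G=D$, then $\Gamma=0$ whenever every $K_h\star f$, $h\in\mathcal H_n$, vanishes outside $D$, since in that case $T_hT_{h'}f=\mathbf 1_D(K_h\star K_{h'}\star f)$.

The adaptive rate follows as usual when $G=\mathbb R^d$. Suppose that $\|K_h\star f-f\|_2^2\le C\sum_lh_l^{2\beta_l}$, which is the classical bias bound on Nikol'skiĭ balls, and define $\bar\beta$ by $d/\bar\beta=\sum_l1/\beta_l$. If $\mathcal H_n$ contains a bandwidth with $h_l^{\beta_l}\asymp n^{-\bar\beta/(2\bar\beta+d)}$ for all $l$, inserting it in (5) gives the rate $n^{-2\bar\beta/(2\bar\beta+d)}$.

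### 3.3. Comparison with the published statement

For $G=D$ and $\Gamma=0$, inequality (5) is the inequality of CLS. They write $\|K\|_{L^1([0,1]^d)}$ where we write $\|K\|_1$, which only changes $c_1$. Their proof also requires $\kappa_0$ to be large enough. The three remaining differences correspond to steps in their Section 8.3.2.

(a) CLS center the estimator at $K_h\star(cg\mathbf 1_D)$. The factor $\mathbf 1_D(U_i)$ in (2), which they omit, makes this the true mean. It equals one when $A$ contains the support of the design.

(b) They apply Talagrand's inequality to functions having $r$ as a factor. These functions must be uniformly bounded, which is what $(H_r)$ provides.

(c) The classical decomposition that they invoke rests on the symmetry $T_h\widehat f_{h'}=T_{h'}\widehat f_h$. Taking expectations, this symmetry implies $\Gamma=0$.

None of these points can be ignored.

**Proposition 3.2.** *Let $d=1$, $X$ be uniform on $[0,1]$, $\varepsilon=0$, $K=\frac12\mathbf 1_{[-1,1]}$, $G=D$ and $\kappa_0>2$. Make any one of the following changes:*

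*(a) remove $\mathbf 1_D(U_i)$ from (2);*

*(b) replace $(H_r)$ by $\mathbb E[r(X)^2]<\infty$;*

*(c) remove $\Gamma(h)^2$ from (5).*

*Then there are $A$, $r$ and $(\mathcal H_n)$, satisfying the remaining assumptions, for which no constants $c_1,c_2$ make (5) true for all $n$.*

## 4. Concluding remarks

Only Lemma 5.1 involves concentration, and it is applied once, to the whole response $Y$. The regression part and the noise are never separated. Each of the two sums in $(H_{\mathcal H})$ appears directly in the resulting bound (9).

Boundedness of $r$ can be traded for a stronger condition on the bandwidths. Theorem 3.1 remains true if $(H_r)$ is replaced by $\mathbb E[|r(\mathbf X)|^{2+p}\mathbf 1_A(\mathbf X)]<\infty$ and, in the second sum of $(H_{\mathcal H})$, $|h|$ is replaced by $|h|^{p/(2+p)}$. Remark 5.1 gives the argument. The modified sum is bounded whenever the $h_l$ are reciprocals of integers, as in the example of CLS, because at most $m^d$ such bandwidths satisfy $|h|=1/m$.

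Like Theorem 3.1 of CLS, our result treats $c$, $\widetilde F$, $m_c$ and $\mathbb E[Y^2]$ as known. We make no claim about the plug-in estimators.

## 5. Proofs

We use Young's inequality in the form $\|K_h\star\varphi\|_2\le k\|\varphi\|_2$, together with the following lemma.

**Lemma 5.1.** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. in a real separable Hilbert space, and let $S=\sum_{j=1}^n(Z_j-\mathbb EZ)$. Let $0<\eta\le1$ and $L>0$. Assume that*
$$n\,\mathbb E\|Z\|^2\le1,\qquad n\,\mathbb E\langle t,Z\rangle^2\le\frac{\|t\|^2}{L}\quad\text{for all }t.\tag{6}$$
*Then*
$$\mathbb E\big[(\|S\|-1-3\eta)_+^2\big]\le\frac{18}{\eta^2L}\,e^{-\eta^2L/3}+2n\,\mathbb E\big[\|Z\|^2\mathbf 1_{\|Z\|>\eta/(2L)}\big].\tag{7}$$

### 5.1. Proof of Lemma 5.1

The left side of (7) is at most $\mathbb E\|S\|^2\le1$, so we may assume $L\ge1$.

Suppose first that $\|Z\|\le\eta/(2L)$. Put $\zeta_j=Z_j-\mathbb EZ$, so that $\|\zeta_j\|\le\eta/L$ and $\sigma^2:=\mathbb E\|\zeta_j\|^2\le1/n$. With $S_j=\zeta_1+\dots+\zeta_j$, define
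$$\Phi_j=\big(\eta^2+\|S_j\|^2+(n-j)\sigma^2\big)^{1/2},\qquad 0\le j\le n.$$
Then $\Phi_0\le1+\eta$ and $\Phi_j\ge\max(\eta,\|S_j\|)$. Since $y-x\le(y^2-x^2)/(2x)$ for $x>0$,
$$\Phi_j-\Phi_{j-1}\le w_j:=\Big\langle\frac{S_{j-1}}{\Phi_{j-1}},\zeta_j\Big\rangle+\frac{\|\zeta_j\|^2-\sigma^2}{2\Phi_{j-1}}.$$

Let $\mathbb E_{j-1}$ denote expectation given $Z_1,\dots,Z_{j-1}$. Under this conditioning, $S_{j-1}/\Phi_{j-1}$ is a fixed vector of norm at most one. By (6) and $\mathbb E\|\zeta_j\|^4\le\eta^2/(nL^2)$,
$$\mathbb E_{j-1}w_j=0,\qquad w_j\le\frac\eta L+\frac{\eta}{2L^2}\le\frac2L,\qquad\mathbb E_{j-1}w_j^2\le\frac2{nL}+\frac{\mathbb E\|\zeta_j\|^4}{2\eta^2}\le\frac3{nL}.$$

Take $\lambda=\eta L/3$, so that $\lambda w_j\le1$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives
$$\mathbb E_{j-1}e^{\lambda w_j}\le1+\frac{3\lambda^2}{nL}\le e^{\lambda\eta/n}.$$
As $\|S\|\le\Phi_n\le1+\eta+\sum_jw_j$, successive conditioning yields $\mathbb Ee^{\lambda\|S\|}\le e^{\lambda(1+2\eta)}$. Using $x_+^2\le\lambda^{-2}e^{\lambda x}$, we obtain
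$$\mathbb E\big[(\|S\|-1-3\eta)_+^2\big]\le\lambda^{-2}e^{-\lambda\eta}\le\frac9{\eta^2L}e^{-\eta^2L/3}.\tag{8}$$

In general, write $Z=Z'+Z''$ with $Z'=Z\mathbf 1_{\|Z\|\le\eta/(2L)}$, and split $S=S'+S''$ into the corresponding centered sums. The variable $Z'$ still satisfies (6), so (8) holds for $S'$. Moreover
$$(\|S\|-1-3\eta)_+^2\le2(\|S'\|-1-3\eta)_+^2+2\|S''\|^2,$$
and $\mathbb E\|S''\|^2\le n\mathbb E\|Z''\|^2$. This proves (7). ∎

### 5.2. Proof of Proposition 3.1

Here $C$ denotes constants independent of $n$ and $h$. Fix $h$ and $\eta=\min(1,(\rho-1)/3)$. We apply the lemma in $L^2(\mathbb R^d)$ to
$$Z_i=\frac{Y_i\mathbf 1_D(U_i)K_h(\cdot-U_i)}{n\sqrt{v_h}},\qquad\text{for which}\qquad S=\frac{\xi_h}{\sqrt{v_h}},\qquad\|Z_i\|_2=\frac{|Y_i|\mathbf 1_D(U_i)}{s\sqrt n}.$$
The first condition in (6) is immediate.

For the second, let $W>0$ bound $c\,(g^2+\mathbb E\varepsilon^2)$ on $D$, and put $\check K_h(u)=K_h(-u)$. By Young's inequality,
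$$n\,\mathbb E\langle t,Z\rangle^2=\frac1{nv_h}\int_Dc\,(g^2+\mathbb E\varepsilon^2)\,(\check K_h\star t)^2\le\frac{|h|}{a}\|t\|_2^2,\qquad a=\frac{s^2\|K\|_2^2}{Wk^2}.$$
We may therefore take
$$L=\min\big(a/|h|,\ n^\delta\big),\qquad\delta=\frac12-\frac{\alpha_0}p>0.$$

If $L=a/|h|$, the first term on the right of (7) is $C|h|e^{-\kappa/|h|}$ with $\kappa=\eta^2a/3$. If $L=n^\delta$, it is at most $Cn^{-\alpha_0}$. Since $\mathbb E[|Y_1|^{2+p}\mathbf 1_D(U_1)]<\infty$, the second term is at most
$$2n\,(2L/\eta)^p\,\mathbb E\|Z\|_2^{2+p}\le Cn^{\delta p-p/2}=Cn^{-\alpha_0}.$$
Multiplying (7) by $v_h$ gives
$$\mathbb E\Big[\big(\|\xi_h\|_2-\rho\sqrt{v_h}\big)_+^2\Big]\le\frac Cn\Big(e^{-\kappa/|h|}+\frac1{n^{\alpha_0}|h|}\Big).\tag{9}$$
Summing over $h$ and using $(H_{\mathcal H})$ completes the proof. ∎

**Remark 5.1.** Under the moment condition of Section 4, the function $c\,(g^2+\mathbb E\varepsilon^2)\mathbf 1_D$ lies in $L^q$ with $q=1+p/2$. Hölder's inequality bounds the integral above by
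$$C\|\check K_h\star t\|_\infty^{2/q}\|\check K_h\star t\|_2^{2-2/q}\le C|h|^{-1/q}\|t\|_2^2.$$
So we may take $L=\min(a|h|^{-\gamma},n^\delta)$, with $\gamma=p/(2+p)$ and another $a>0$. The exponential in (9) becomes $|h|^{\gamma-1}e^{-\kappa|h|^{-\gamma}}\le Ce^{-\kappa|h|^{-\gamma}/2}$. Nothing else changes, here or in the next proof.

### 5.3. Proof of Theorem 3.1

Put $\|\varphi\|_G=m_c^{-1/2}\|\varphi\|_{L^2(G)}$, so that $N(\varphi)\le\|\varphi\|_G$. Let $\Delta_h=T_h-I$ and $b(h)=\|\Delta_hf\|_G$. For this norm, $T_h$ and $\Delta_h$ have operator norms at most $k$ and $1+k$. All identities below hold on $G$, where $\widehat f_h=T_hf+\xi_h$.

By the assumption on $\kappa_0$, we can choose $\rho>1$ with $\theta:=\rho(1+k)\|K\|_2/\sqrt{\kappa_0}<1$. Set
$$R=(1+k)\,m_c^{-1/2}\max_{h\in\mathcal H_n}\big(\|\xi_h\|_2-\rho\sqrt{v_h}\big)_+ .$$
This definition and Proposition 3.1 give
$$(1+k)\|\xi_h\|_G\le\theta\sqrt{V(h)}+R\quad\text{for all }h\in\mathcal H_n,\qquad\mathbb E[R^2]\le\frac Cn.\tag{10}$$
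Now fix $h\in\mathcal H_n$.

*The bias proxy.* For every $h'\in\mathcal H_n$,
$$\Delta_h\widehat f_{h'}=T_{h'}\Delta_hf+(T_hT_{h'}-T_{h'}T_h)f+\Delta_h\xi_{h'}.$$
Hence $N(\Delta_h\widehat f_{h'})\le kb(h)+\Gamma(h)+R+\theta\sqrt{V(h')}$. By the Cauchy-Schwarz inequality, $(x+\theta y)^2\le x^2/(1-\theta^2)+y^2$, so
$$B(h)\le\frac{\big(kb(h)+\Gamma(h)+R\big)^2}{1-\theta^2}.\tag{11}$$

*The loss.* Since $f=\widehat f_h-(\Delta_hf+\xi_h)$,
$$\widehat f_{\widetilde h}-f=\Delta_{\widetilde h}f+\xi_{\widetilde h}=\Delta_{\widetilde h}\widehat f_h-\Delta_{\widetilde h}(\Delta_hf+\xi_h)+\xi_{\widetilde h}.$$
We bound the first term by the definition of $B(\widetilde h)$ and the others by (10):
$$N(\widehat f_{\widetilde h}-f)\le\sqrt{B(\widetilde h)+V(h)}+(1+k)b(h)+\sqrt{V(h)}+\sqrt{V(\widetilde h)}+2R.$$
Because $B(\widetilde h)+V(\widetilde h)\le B(h)+V(h)$, each of the three square roots is at most $\sqrt{B(h)+2V(h)}$. Squaring and inserting (11), we get
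$$\begin{aligned}N(\widehat f_{\widetilde h}-f)^2&\le27\big(B(h)+2V(h)\big)+3(1+k)^2b(h)^2+12R^2\\&\le\frac{93}{1-\theta^2}\Big\{(1+k^2)b(h)^2+V(h)+\Gamma(h)^2+R^2\Big\}.\end{aligned}$$
Take expectations, use (3) and (10), and minimize over $h$. Since $V(h)$ is $\kappa_0/\|K\|_2^2$ times the variance term in (5), the theorem follows. ∎

### 5.4. Proof of Proposition 3.2

Here $U_i=X_i$ and $c=m_c=1$, so $N=\|\cdot\|_G=\|\cdot\|_{L^2(D)}$. Write $\bar Y=n^{-1}\sum_iY_i$, and note that $K_1(u-x)=1/2$ for $u,x\in[0,1]$. Each collection below has at most three elements, all bounded below by a constant times a power of $n$. Thus $(H_{\mathcal H})$ holds.

**(a)** Take $A=[0,1/2]$, $r=\mathbf 1_{(1/2,1]}$ and $\mathcal H_n=\{1\}$. Then $f=0$, and the right side of (5) is $O(1/n)$. Without the indicator, the estimator equals $\bar Y/2$ on $A$. Its risk is $\mathbb E[\bar Y^2]/8\ge1/32$.

**(b)** Take $A=[0,1]$, $r(x)=|x-1/2|^{-1/3}$ and $\mathcal H_n=\{1,\tau\}$, with $\tau=n^{-3}/2$ and $n\ge3$. The right side of (5) stays bounded, since $b(1)$ and $\Gamma(1)$ are at most $2s$.

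Let $Q=\sum_iY_i^2$. Let $\Omega$ be the event that the intervals $[X_i-2\tau,X_i+2\tau]$ are disjoint and contained in $[0,1]$. We have $\|K_\tau\|_2^2=n^3$ and $\|K\star K-K\|_2^2=\|K\|_2^2/6$. Hence, on $\Omega$,
$$N(\widehat f_\tau)^2=nQ,\qquad N(\Delta_\tau\widehat f_\tau)^2=nQ/6,\qquad T_1\widehat f_\tau=\widehat f_1=\bar Y/2\ \text{ on }D.$$
Since $\bar Y^2\le Q/n$, it follows that
$$B(\tau)\le nQ/6,\qquad B(1)\ge nQ/2-V(\tau).$$
Now $V(\tau)=2\kappa_0s^2n^2$. So $\widetilde h=\tau$ on $\Omega\cap\{Y_1^2\ge\Lambda n\}$, where $\Lambda=12\kappa_0s^2$. For large $n$, the squared loss on this event is at least $(\sqrt\Lambda\,n-s)^2$.

For large $n$, the event $\{Y_1^2\ge\Lambda n\}$ has probability $2(\Lambda n)^{-3/2}$. Conditionally on it, $\Omega$ has probability $1-O(n^2\tau)$, which tends to one. The risk is therefore at least a positive multiple of $\sqrt n$.

**(c)** Take $A=[0,1]$, $r(x)=\min(x,1-x)$ and $\mathcal H_n=\{1,n^{-1/3},\tau\}$, with $\tau=n^{-1/2}$ and $n\ge8$. The function $f$ is $1$-Lipschitz on $\mathbb R$, so $b(h)\le h$. Without $\Gamma$, the right side of (5) is thus $O(n^{-2/3})$. All assumptions of Theorem 3.1 hold, so (10) and (11) are available.

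We first show that $\tau$ is selected with probability tending to one. Direct integration gives $N(\Delta_h\mathbf 1_D)^2=h/6$ for $h\le1/2$, and $1/4$ for $h=1$. Taking $h'=1$ in (4) yields
$$B(h)\ge\bar Y^2h/24-V(1),\qquad h\in\mathcal H_n.$$
Since $\bar Y\to1/4$, both $B(1)$ and $B(n^{-1/3})$ exceed a positive multiple of $n^{-1/3}$ with probability tending to one.

On the other hand, every $K_{h'}\star f$ is $1$-Lipschitz with values in $[0,1]$. Hence $|\Delta_\tau T_{h'}f|$ is at most $\tau$ on $[\tau,1-\tau]$ and at most $1$ elsewhere. This gives
$$\Gamma(\tau)\le\max_{h'}N(\Delta_\tau T_{h'}f)+b(\tau)=O(\sqrt\tau).$$
By (10) and (11), $\mathbb E[B(\tau)+V(\tau)]=O(n^{-1/2})$. Markov's inequality now shows that $\mathbb P(\widetilde h\ne\tau)\to0$.

It remains to bound the risk from below. At least half of the support of $K_\tau(\cdot-X_i)$ lies in $D$, so $\mathbb E[N(\xi_\tau)^2]\ge v_\tau/2-1/n$. By (10),
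$$\mathbb E\big[N(\xi_\tau)^2\mathbf 1_{\widetilde h\ne\tau}\big]\le2V(\tau)\,\mathbb P(\widetilde h\ne\tau)+2\mathbb E[R^2]=o(n^{-1/2}).$$
As $N(\widehat f_\tau-f)^2\ge N(\xi_\tau)^2/2-\tau^2$, the risk is at least $v_\tau/4-o(n^{-1/2})$. This has exact order $n^{-1/2}$, so the risk is not $O(n^{-2/3})$. ∎
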